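# The limits of factor two in deterministic reductions from graded ranking to classification

Claude

*Autonomous unpublished manuscript*

**Abstract** With two labels, a pairwise classifier can be turned deterministically into a ranking with at most twice its loss. We study how far this extends to graded labels. For the losses of Ailon and Mohri, where randomization gives factor 2, we construct a loss for which no deterministic reduction does. For label differences rounded up to integers, factor 2 is attainable on regular tournaments, but attaining it is NP-hard. In contrast, for the number of misordered pairs, we attain the optimal loss factor 2 in deterministic polynomial time for every fixed number of labels, and $2+\varepsilon$ for any number of labels.

**Keywords** Ranking · Classification · Reductions · Tournaments

## 1 Introduction

We consider ranking instances that carry hidden grades, such as ratings from one to five. A classifier predicts, for each pair, which instance should come first. Its predictions form a tournament, possibly with cycles, and a reduction must turn this tournament into an ordering. Classifier and ordering both pay for every pair they get wrong, at a price depending on the two labels. The reduction has *factor* $C$ if the ordering never pays more than $C$ times what the classifier pays.

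Balcan et al. (2008) proved that ordering by the number of wins has factor 2 when there are two labels, and more generally when the price is the difference of the labels. Ailon and Mohri (2007) showed that no deterministic reduction has a smaller factor. They also showed that randomized QuickSort has expected factor 2 for all prices that are monotone and obey the triangle inequality. The deterministic constant therefore cannot be improved, but its scope might be. We ask for which of these prices the factor 2 survives without randomness, and at what computational cost.

**Relation to the feedback arc set problem** With two labels, counting wins has the same guarantee as minimizing the number of back edges, which is NP-hard. This agreement ends at three labels. If every misordered pair costs 1, a minimum feedback arc set ordering still has factor 2, while any deterministic rule that sees only the numbers of wins has factor at least 3 (Example 1).

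An approximation guarantee for feedback arc set does not fill the gap. As Balcan et al. point out, the classifier can create cycles among equally labeled instances for free, so a small relative error in the number of back edges can far exceed its loss.

**Results** We prove two upper bounds and two lower bounds.

- For unit costs and each fixed number of labels, factor exactly 2 is attainable in deterministic polynomial time (Theorem 1). The main ingredient is that the adversary's best labeling against a given ordering can be computed exactly (Theorem 2).
- For unit costs and any number of labels, factor $2+\varepsilon$ is attainable in deterministic polynomial time, for each fixed $\varepsilon>0$ (Theorem 3).
- There is a cost in the Ailon–Mohri class for which every deterministic reduction has factor at least $147/73>2$, even if it knows the cost and has unlimited time (Theorem 4). Their guarantee thus cannot be derandomized.
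- If the cost is the label difference rounded up, an ordering of a regular tournament has factor 2 *if and only if* it minimizes the number of back edges. Finding one is NP-hard (Theorem 5).

Both upper bounds extend to non-decreasing concave functions of the label difference, and to every Ailon–Mohri cost on three labels. They concern loss rather than regret. The lower bounds use noiseless labels, so they apply to both.

## 2 Preliminaries

**Tournaments** Let $T$ be a tournament on a set $V$ of $n$ vertices, with $u\to v$ when the classifier prefers $u$ to $v$. It is *regular* if all outdegrees are equal. Given an ordering $\pi$, write $\pi(v)$ for the position of $v$, and $u\prec v$ if $\pi(u)<\pi(v)$. A *back edge* is an edge $v\to u$ with $u\prec v$, and $\mathrm{back}(\pi)$ is the number of back edges. Let $\mathrm{dist}(\pi,\sigma)$ count the pairs that $\pi$ and $\sigma$ order differently.

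**Losses** A *labeling* $y$ assigns each vertex a label from a set $Y\subseteq\mathbb R$. Smaller labels should come first. A *cost* $\omega(a,b)\ge0$ is the price of putting label $a$ before label $b$, and is zero for $a\le b$. The classifier and the ordering pay, respectively,

$$f=\sum_{u\to v}\omega(y_u,y_v),\qquad g=\sum_{u\prec v}\omega(y_u,y_v).$$

The ordering has *factor* $C$ if $g\le Cf$ for every labeling.

The classification and ranking losses are $f$ and $g$ divided by the same normalizer, $\sum_{u\ne v}\omega(y_u,y_v)$. A factor therefore bounds the ratio of expected losses under any distribution of labeled sets. Conversely, a distribution concentrated on one labeled set has optimal loss zero in both problems, so its regrets equal its losses.

Define $W(u,v)=2\cdot\mathbf 1(u\to v)-\mathbf 1(u\prec v)$ for $u\ne v$. Then

$$2f-g=\sum_{u\ne v}W(u,v)\,\omega(y_u,y_v),\qquad W(u,v)+W(v,u)=1. \tag{1}$$

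When $u\prec v$, the value $W(u,v)=\pm1$ is the change in the number of back edges caused by reversing that pair.

**Costs** We call $\omega$ *admissible* if it meets the conditions of Ailon and Mohri: for all labels $a>b>c$,

$$\max\{\omega(a,b),\omega(b,c)\}\le\omega(a,c)\le\omega(a,b)+\omega(b,c).$$

The *unit cost* is $\mathbf 1(a>b)$. A cost is *layered* if it is a non-negative mixture of costs $\mathbf 1(\rho(a)>\rho(b))$ with $\rho$ non-decreasing. Applying $\rho$ does not increase the number of distinct labels. Hence a factor for the unit cost, against labelings with at most $k$ distinct labels, holds for all layered costs against those labelings.

The difference $(a-b)_+$ is layered, being a mixture of thresholds. So is

$$\min\{(a-b)_+,t\}=\int_0^t\mathbf 1\big(\lfloor (a+s)/t\rfloor>\lfloor (b+s)/t\rfloor\big)\,ds.$$

Mixing these with the unit cost gives every non-decreasing concave function of $(a-b)_+$ that vanishes at zero.

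Every admissible cost on three labels $a>b>c$ is also layered. Write $p=\omega(a,b)$, $q=\omega(b,c)$ and $r=\omega(a,c)$. Give weight $p+q-r$ to the unit cost, $r-q$ to the threshold isolating $a$, and $r-p$ to the threshold isolating $c$.

## 3 Ordering against the worst labeling

This section uses the unit cost. Let $\pi^y$ denote the ordering that sorts $V$ by increasing $y$, breaking ties according to $\pi$. The reduction repeatedly finds the labeling most damaging to its current ordering, and sorts by it.

**Algorithm 1** REPAIR (tournament $T$, number of labels $k$)

1. Start with any ordering $\pi$.
2. Find $y:V\to[k]=\{1,\dots,k\}$ minimizing $2f-g$.
3. If the minimum is negative, replace $\pi$ by $\pi^y$ and go to step 2. Otherwise return $\pi$.

**Theorem 1** *For every $k\ge2$, REPAIR can be implemented deterministically in time $n^{k^{O(1)}}$. Its output satisfies $g\le2f$ for every layered cost and every labeling with at most $k$ distinct labels.*

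*Proof* The stopping rule gives the guarantee for the unit cost, and thus for layered costs.

Passing from $\pi$ to $\pi^y$ reverses exactly the $g$ pairs with $u\prec v$ and $y_u>y_v$. Those with $u\to v$ become back edges, and there are at most $f$ of them. The others cease to be back edges. Hence

$$\mathrm{dist}(\pi,\pi^y)=g,\qquad \mathrm{back}(\pi)-\mathrm{back}(\pi^y)\ge g-2f. \tag{2}$$

So $\pi$ is replaced at most $\binom n2$ times. By (1) and Theorem 2 below, each execution of step 2 takes time $n^{k^{O(1)}}$. □

Inequality (2) is the argument of Balcan et al. (2008, Theorem 4), read for any number of labels. It shows that an ordering with the fewest back edges has factor 2 for layered costs. The work lies in step 2, which must be solved exactly.

**Theorem 2** *Let $W(u,v)\in\{-1,0,1,2\}$ satisfy $W(u,v)+W(v,u)=1$ for all $u\ne v$. A minimizer of*

$$H(y)=\sum_{u\ne v}W(u,v)\,\mathbf 1(y_u>y_v)$$

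*over $y\in[k]^V$ can be found deterministically in time $n^{k^{O(1)}}$.*

*Proof* We first show that, at an optimum, few vertices can be nearly indifferent between two labels. A rough approximation to the optimum then determines half of the labels with certainty. Finally, we produce a list of constant size containing such an approximation, and recurse on the undetermined vertices.

*Margins.* Let $h_{vu}(a,b)$ be the contribution of the pair $\{v,u\}$ when $v$ has label $a$ and $u$ has label $b$. It is $W(v,u)$ if $a>b$, $W(u,v)$ if $a<b$, and zero if $a=b$. Put $h_{vv}=0$. The *price table* of a labeling $z$ is

$$\phi_z(v,a)=\sum_u h_{vu}(a,z_u).$$

Changing one label of $z$ changes each price by at most 3.

Fix a minimizer $y^*$ with table $\phi^*$, and let $\mu(v,b)=\phi^*(v,b)-\phi^*(v,y^*_v)$. If all vertices of $S$ have the same label $a\ne b$ in $y^*$, then

$$\sum_{v\in S}\mu(v,b)\ge\binom{|S|}2. \tag{3}$$

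To see this, relabel all of $S$ by $b$. The left side accounts correctly for the change on pairs with one end in $S$. A pair inside $S$ contributes zero to $H$ both before and after, but the left side charges it $W(u,v)+W(v,u)=1$. The change in $H$ is therefore the left side minus the right side, and it is non-negative. In particular, every $\mu(v,b)$ is non-negative.

*Notation for one stage.* Set

$$\delta_1=(400k^3)^{-2},\quad \delta_0=\Big(\frac{\delta_1}{24k}\Big)^2,\quad s=\Big(\frac{2k}{\delta_0}\Big)^2,\quad m_0=\frac{12k^2}{\delta_1}.$$

At each stage the labels outside a set $U$ of size $m$ are fixed. Initially $U=V$. A *completion* is a labeling that agrees with the fixed labels. For tables on $U\times[k]$, use the metric

$$d(\psi,\psi')=\frac1{m^2}\sum_{v\in U}\max_a|\psi(v,a)-\psi'(v,a)|.$$

Let $\mathrm{best}(\psi)$ be the completion that gives each $v\in U$ a label minimizing $\psi(v,\cdot)$.

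Suppose $y^*$ is a completion and $d(\psi,\phi^*)\le\delta$. We claim that

$$\mathrm{best}(\psi)\text{ differs from }y^*\text{ on at most }k^2+2k\sqrt\delta\,m\text{ vertices}. \tag{4}$$

For $a\ne b$, let $S_{ab}$ contain the vertices labeled $a$ by $y^*$ and $b$ by $\mathrm{best}(\psi)$. Each $v\in S_{ab}$ has $\mu(v,b)\le2\max_c|\psi(v,c)-\phi^*(v,c)|$. By (3),

$$\sum_{a\ne b}(|S_{ab}|-1)_+^2\le2\sum_{a\ne b}\binom{|S_{ab}|}2\le4\delta m^2,$$

and Cauchy–Schwarz gives (4).

*Sampling.* For $X=(u_1,\dots,u_s)\in U^s$ and $\beta\in[k]^s$, define

$$\psi_{X,\beta}(v,a)=\sum_{u\notin U}h_{vu}(a,z_u)+\frac ms\sum_{i=1}^s h_{vu_i}(a,\beta_i),$$

where $z_u$ is the fixed label of $u\notin U$. Take any completion $z$, draw $X$ uniformly, and let $z(X)$ be its sequence of labels. Each entry of $\psi_{X,z(X)}$ is an unbiased estimate of the corresponding entry of $\phi_z$, with standard deviation at most $3m/(2\sqrt s)$. Bounding the maximum over labels by a sum gives

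$$\mathbf E_X\,d(\psi_{X,z(X)},\phi_z)\le\frac{3k}{2\sqrt s}\le\delta_0. \tag{5}$$

Randomness appears only in the analysis. The search enumerates all samples.

**Algorithm 2** SEARCH (set $U$, fixed labels outside $U$)

1. If $m<m_0$, record all completions and return.
2. List the candidates $\mathrm{best}(\psi_{X,\beta})$ for all $X$ and $\beta$.
3. Greedily select a maximal set $Z$ of candidates whose price tables are at pairwise distance greater than $\delta_1/2$.
4. Put $t=m/(100k^2)$. For each $z\in Z$ separately, let $z'=\mathrm{best}(\phi_z)$. Fix $v\in U$ to label $a$ whenever $\phi_{z'}(v,b)-\phi_{z'}(v,a)>6t$ for all $b\ne a$. Recurse if at most $m/2$ vertices remain unfixed.

The output is the recorded labeling with the smallest value of $H$.

*Correctness.* Suppose $y^*$ is a completion and $m\ge m_0$. We show that it remains a completion in some recursive call.

By (5) and (4), some candidate differs from $y^*$ on at most $k^2+\delta_1m/12\le\delta_1m/6$ vertices. Its table is within distance $\delta_1/2$ of $\phi^*$. By maximality, some $z\in Z$ has $d(\phi_z,\phi^*)\le\delta_1$. For this $z$, (4) shows that $z'$ differs from $y^*$ on at most $k^2+m/(200k^2)\le t$ vertices. Thus *every* entry of $\phi_{z'}$ is within $3t$ of the corresponding entry of $\phi^*$.

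If step 4 fixes $v$ to $a$, then $a$ is the unique minimizer of $\phi^*(v,\cdot)$, so $a=y^*_v$. If $v$ remains unfixed, then $\mu(v,b)\le12t$ for some $b\ne y_v^*$. By (3), at most $24t+1$ such vertices share the same pair $(y^*_v,b)$. At most $k^2(24t+1)\le m/2$ vertices therefore remain, and the recursive call is made. By induction, $y^*$ is recorded.

*Running time.* Call $X$ *good* for $z$ if $d(\psi_{X,z(X)},\phi_z)\le2\delta_0$. By (5) and Markov's inequality, some $X$ is good for at least half of $Z$. Two of these labelings cannot agree on $X$, since their tables would then be within $4\delta_0\le\delta_1/2$. Hence $|Z|\le2k^s$ in every call.

The recursion has depth at most $\log_2n$, so it makes $n^{O(s\log k)}$ calls. Each takes time $(nk)^{O(s)}$, or $k^{m_0}n^{O(1)}$ in step 1. Both $s$ and $m_0$ are polynomial in $k$. □

## 4 An upper bound for arbitrarily many labels

Allowing a slightly larger factor removes the dependence on $k$.

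**Theorem 3** *For each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds an ordering with $g\le(2+\varepsilon)f$ for every layered cost and every labeling.*

*Proof* Choose $\alpha\in(0,1)$ with $2/(1-\alpha)\le2+\varepsilon$, and take $\gamma$ from Lemma 1 below. Kenyon-Mathieu and Schudy (2007) give, for each fixed $\gamma>0$, a deterministic polynomial-time algorithm that orders a tournament with at most $1+\gamma$ times the minimum number of back edges.

Starting from any ordering, try moving each vertex to each position, and try their algorithm on each interval of consecutive vertices. Accept any change that reduces the number of back edges. After at most $\binom n2$ changes, the hypotheses of Lemma 1 hold. For the unit cost, the lemma and (2) give $g-2f\le\alpha g$. Layered costs follow. □

The lemma bounds the possible improvement by the distance to the competing ordering. This is what makes cycles among equally labeled vertices harmless.

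**Lemma 1** *For every $\alpha\in(0,1)$ there is a $\gamma>0$ with the following property. Suppose that moving one vertex of $\pi$ never reduces the number of back edges, and that reordering $\ell$ consecutive vertices never saves more than $\gamma\ell^2$. Then, for every ordering $\sigma$,*

$$\mathrm{back}(\pi)-\mathrm{back}(\sigma)\le\alpha\,\mathrm{dist}(\pi,\sigma).$$

*Proof* Put $\eta=\alpha/26$, $K=\eta^{-1/\eta}$ and $\gamma=(\eta^2/(5K))^2$. Name the vertices by their positions in $\pi$. Let $\delta_v=|\sigma(v)-v|$, $M=\{v:\delta_v>0\}$ and $\Delta=\sum_v\delta_v$. An adjacent transposition moves two vertices by one position each, so $\Delta\le2\,\mathrm{dist}(\pi,\sigma)$.

For $S\subseteq M$, let $\pi_S$ sort the vertices by the key $\sigma(v)+\frac12$ for $v\in S$, and $v$ otherwise. Then $\pi_M=\sigma$. Write $G(S)=\mathrm{back}(\pi)-\mathrm{back}(\pi_S)$. The order of a pair depends only on which of its two members lie in $S$, so

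$$G(S)=\sum_{v\in S}G(\{v\})+\sum_{\{u,v\}\subseteq S}c_{uv}, \tag{6}$$

with coefficients independent of $S$. By hypothesis, $G(\{v\})\le0$.

For $v\in M$, let $J_v$ be the segment joining $v$ to $\sigma(v)+\frac12$. All endpoints are distinct. If $J_u$ and $J_v$ are disjoint or nested, the order of $u$ and $v$ depends on at most one of the two memberships, so $c_{uv}=0$. Otherwise we say the pair *crosses*, and $|c_{uv}|=1$. The interior of $J_v$ contains at most $2\delta_v$ multiples of $\frac12$. Each $v$ therefore crosses at most $2\delta_v$ others, and there are at most $\Delta$ crossing pairs.

Call a crossing pair *lopsided* if its members can be named so that $\delta_u<\eta\delta_v$. Then $\eta\delta_v>1$, and $u$ lies within $\eta\delta_v+\frac12$ of an endpoint of $J_v$. Given $v$, this leaves at most $2(2\eta\delta_v+2)\le8\eta\delta_v$ choices of $u$. So at most $8\eta\Delta$ crossing pairs are lopsided.

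Partition $M$ at random in two steps. First choose $\xi$ uniformly in $[0,1)$ and form the bands $\{v:R\le\delta_v<KR\}$, for $R=K^{i+\xi}$ and $i\in\mathbb Z$. Then divide each band into groups by position, using a uniformly shifted grid of spacing $KR/\eta$.

A crossing pair that is not lopsided falls into different bands with probability at most $\log(1/\eta)/\log K=\eta$. If it lies in one band, then $|u-v|\le\delta_u+\delta_v+1\le3KR$, so the grid separates it with probability at most $3\eta$. We may therefore fix a partition that separates at most $12\eta\Delta$ crossing pairs in all.

Consider a group $S$ in band $R$. The ordering $\pi_S$ differs from $\pi$ only within an interval of at most $KR/\eta+2KR+2\le L$ positions, where $L=5KR/\eta$. Thus $G(S)\le\gamma L^2$. Also $G(S)\le|S|^2$ by (6). Taking the geometric mean of these bounds,

$$G(S)\le\sqrt\gamma\,L|S|=\eta R|S|\le\eta\sum_{v\in S}\delta_v.$$

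Summing over groups and adding the separated pairs in (6), we obtain $G(M)\le13\eta\Delta\le\alpha\,\mathrm{dist}(\pi,\sigma)$. □

## 5 Lower bounds

The constant in Theorem 1 is optimal by the example of Ailon and Mohri (2007). On a directed triangle, label the first vertex of the output 1 and the others 0. Then $g=2$ and $f=1$. The next example shows that the algorithm also has to look beyond the numbers of wins.

*Example 1* Suppose a deterministic rule sees only the outdegrees. Give it $n=2r+1$ vertices of outdegree $r$, and let it output $v_1,\dots,v_n$. For $i<j$, put $v_i\to v_j$ exactly when $j-i>r$. This tournament is regular, as promised. With unit cost and labels $y_{v_i}=n-i$, we have $g=r(2r+1)$ and $f=r(r+1)/2$. The ratio is $4-2/(r+1)$, which is 3 for three labels and tends to 4.

We now turn to admissible costs that are not layered. Both results use the fact that, in a regular tournament, any real numbers $m_v$ satisfy

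$$\sum_{u\to v}(m_u-m_v)=0. \tag{7}$$

If the labels decrease along the output, the difference cost therefore has $g=2f$ exactly. This leaves no slack to absorb a perturbation of the cost.

**Theorem 4** *There are an admissible cost on a finite label set and a tournament on 11 vertices such that every ordering has a labeling with $f>0$ and $g\ge\frac{147}{73}f$.*

*Proof* For each graph $\Gamma$ on $\{1,\dots,11\}$, create a block of labels $a_1>\dots>a_{11}$, with different blocks in disjoint intervals of the line. Inside the block of $\Gamma$, put

$$\omega(a_i,a_j)=(j-i)+1+\mathbf 1(\{i,j\}\in\Gamma)\qquad(i<j).$$

For labels $a>b$ in different blocks, put $\omega(a,b)=12$.

Inside a block, a pair with index difference $\ell$ costs $\ell+1$ or $\ell+2$. This implies both admissibility inequalities, and no such cost exceeds 12. If $a>b>c$ are not all in one block, then $\omega(a,c)=12$, and at least one of $\omega(a,b)$ and $\omega(b,c)$ is 12. Hence $\omega$ is admissible.

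Take the Paley tournament on $\mathbb Z_{11}$, where $u\to v$ if $v-u\in\{1,3,4,5,9\}$. It is regular. The edge $0\to1$ lies in exactly three directed triangles, through 2, 6 and 10. The maps $x\mapsto ax+b$, with $a$ a nonzero square, carry this edge to every other. So each of the 55 edges lies in three directed triangles, and there are 55 such triangles. Each contains a back edge, so every ordering has $B\ge\lceil55/3\rceil=19$ back edges.

Given an ordering $v_1,\dots,v_{11}$, let $\Gamma$ consist of the pairs of positions joined by back edges. Give $v_i$ the label $a_i$ from the block of $\Gamma$. The lengths $j-i$ of all pairs sum to 220, and by (7) the forward edges account for half of this sum. The ordering pays for every pair, and the classifier pays for the forward edges. Thus

$$\frac gf=\frac{220+55+B}{110+55-B}\ge\frac{294}{146}=\frac{147}{73}.\qquad\square$$

The next cost differs from that of Balcan et al. (2008, Sect. 6) only by rounding.

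**Theorem 5** *Let the labels be real, and use the admissible cost $\omega(a,b)=\lceil a-b\rceil$ for $a>b$. An ordering of a regular tournament has factor 2 if and only if it minimizes the number of back edges. Finding an ordering with factor 2 is NP-hard, even on regular tournaments.*

*Proof* Write $y_v=m_v+\theta_v$, with $m_v$ an integer and $0\le\theta_v<1$. Then

$$\omega(y_u,y_v)=(m_u-m_v)_++\mathbf 1(m_u\ge m_v,\ \theta_u>\theta_v).$$

Let $A=\{(u,v):u\prec v,\ m_u<m_v\}$ and $I=\{(u,v):u\prec v,\ \theta_u>\theta_v\}$. We substitute the two terms into (1).

By (7), $2\sum_{u\to v}(m_u-m_v)_+=\sum_{u\prec v}|m_u-m_v|$. So the first term contributes

$$\sum_{u\prec v}(m_v-m_u)_+\ge|A|.$$

In the second term, pairs with $v\prec u$ contribute non-negative amounts. The remaining pairs contribute $\sum_{I\setminus A}W\ge\sum_IW-|A|$. Since $I$ is the set of pairs reversed by $\pi^\theta$,

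$$2f-g\ge\mathrm{back}(\pi^\theta)-\mathrm{back}(\pi). \tag{8}$$

Every ordering with the fewest back edges therefore has factor 2.

Conversely, let $\sigma$ be any ordering. Choose $m_v=n-\pi(v)$ and $\theta_v=\sigma(v)/(n+1)$. Then $A$ is empty, the first term contributes zero, and no pair with $v\prec u$ is charged. So (8) holds with equality, and $\pi^\theta=\sigma$. Factor 2 thus forces $\mathrm{back}(\pi)\le\mathrm{back}(\sigma)$. Hardness follows from Lemma 2. □

On regular tournaments, this hardness holds exactly at 2. In the proof above, $|I\setminus A|\le g$ and $|A|\le2f$. For the ordering computed in Sect. 4, Lemma 1 and (8) give $g-2f\le\alpha|I|\le\alpha(g+2f)$. Every fixed factor above 2 is therefore attainable there in polynomial time.

It remains to prove the lemma. We follow the blow-up method of Ailon et al. (2008), Alon (2006) and Charbit et al. (2007), arranged to keep the tournament regular.

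**Lemma 2** *Minimizing the number of back edges in a regular tournament is NP-hard.*

*Proof* Minimum feedback arc set is NP-hard in simple digraphs in which each vertex has equal indegree and outdegree (Perrot and Pham 2015). Take such a digraph. Delete all 2-cycles, each of which contributes one back edge to every ordering. Add isolated vertices so that the number $N$ of vertices is odd and exceeds a sufficiently large constant.

Let $D$ be its signed adjacency matrix. For a skew-symmetric matrix $M$, put $\mathrm{val}_M(\pi)=\sum_{u\prec v}M(u,v)$. For a signed adjacency matrix, this is the number of edges minus twice the number of back edges.

Choose a prime $q\equiv3\pmod4$ with $N^5\le q\le2N^5$. One exists by the prime number theorem for arithmetic progressions. Let $P$ be the signed matrix of the Paley tournament on $\mathbb Z_q$. It satisfies $PP^{\mathsf T}=qI-J$, where $I$ and $J$ are the identity and all-ones matrices, so $\|P\|=\sqrt q$. Let $R$ be the signed matrix of any regular tournament on $N$ vertices, and let $C(u,v)=\mathbf 1(D(u,v)=0)$, including on the diagonal. Define

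$$M=D\otimes J+E,\qquad E=C\otimes P+(R-D)\otimes I.$$

The entry of $M$ at $((u,x),(v,x'))$ is $R(u,v)$ if $x=x'$. Otherwise it is $D(u,v)$ when that is nonzero, and $P(x,x')$ when it is zero. So $M$ is the signed matrix of a tournament. The row sums of $D$, $P$ and $R$ vanish, so this tournament is regular.

For any ordering, $\mathrm{val}_{D\otimes J}$ is $q^2$ times the average of $\mathrm{val}_D$ over all choices of one copy of each vertex. Keeping copies consecutive then shows that $\max\mathrm{val}_{D\otimes J}=q^2\max\mathrm{val}_D$.

For the error term, $\|E\|\le N\sqrt q+2N\le3N\sqrt q$. Split any ordering into halves recursively. A split into parts of sizes $a$ and $b$ contributes at most $\|E\|\sqrt{ab}\le\|E\|(a+b)/2$ in absolute value. Summing over the levels,

$$|\mathrm{val}_E(\pi)|\le\tfrac32N^2q^{3/2}\lceil\log_2(Nq)\rceil<q^2/2$$

for large $N$. Rounding $q^{-2}\max\mathrm{val}_M$ to the nearest integer recovers $\max\mathrm{val}_D$. □

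## 6 Relation to approximation schemes and other work

When all labels are distinct, $f$ for the unit cost is the number of back edges of the true ordering. In that case the bound of Theorem 3 for the unit cost already follows from the scheme of Kenyon-Mathieu and Schudy (2007) and the triangle inequality. Single-vertex moves and additive approximation on subproblems are also their tools. Lemma 1 is the additional step needed when labels repeat. The deterministic pivoting rules of van Zuylen and Williamson (2009) choose pivots using the objective, which here depends on hidden labels. Example 1 is a simple counterpart of the lower bound of Coppersmith et al. (2006) for ordering by wins.

The pattern of guessing a sample, labeling greedily twice, fixing the clear vertices and recursing comes from Karpinski and Schudy (2009), who build on Giotis and Guruswami (2006). They use it to obtain approximation schemes. In Theorem 2, inequality (3) halves the undecided set at every stage, which makes the search exact. The bound on $|Z|$, a packing argument in the style of Dudley (1978), keeps it deterministic and polynomial. By comparison, Zwicker (2018) shows that finding an optimal ordered partition into three parts is NP-hard for weights with $W(u,v)+W(v,u)=0$, where the right side of (3) would be zero.

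Our algorithms establish what is possible in polynomial time, and their exponents are far too large for practical use. We do not know whether factor exactly 2 for the unit cost is attainable in time polynomial in both $n$ and $k$. We also do not determine the best deterministic factor over all admissible costs, for which $147/73$ is only a lower bound.

## References

Ailon, N., Charikar, M., & Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, *55*(5).

Ailon, N., & Mohri, M. (2007). An efficient reduction of ranking to classification. arXiv:0710.2889.

Alon, N. (2006). Ranking tournaments. *SIAM Journal on Discrete Mathematics*, *20*, 137–142.

Balcan, M.-F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J., & Sorkin, G. B. (2008). Robust reductions from ranking to classification. *Machine Learning*, *72*, 139–153.

Charbit, P., Thomassé, S., & Yeo, A. (2007). The minimum feedback arc set problem is NP-hard for tournaments. *Combinatorics, Probability and Computing*, *16*, 1–4.

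Coppersmith, D., Fleischer, L., & Rudra, A. (2006). Ordering by weighted number of wins gives a good ranking for weighted tournaments. In *Proceedings of SODA* (pp. 776–782).

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, *6*, 899–929.

Giotis, I., & Guruswami, V. (2006). Correlation clustering with a fixed number of clusters. *Theory of Computing*, *2*, 249–266.

Karpinski, M., & Schudy, W. (2009). Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. In *Proceedings of STOC*. arXiv:0811.3244.

Kenyon-Mathieu, C., & Schudy, W. (2007). How to rank with few errors. In *Proceedings of STOC* (pp. 95–103).

Perrot, K., & Pham, T. V. (2015). Feedback arc set problem and NP-hardness of minimum recurrent configuration problem of chip-firing game on directed graphs. *Annals of Combinatorics*, *19*. arXiv:1303.3708.

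van Zuylen, A., & Williamson, D. P. (2009). Deterministic pivoting algorithms for constrained ranking and clustering problems. *Mathematics of Operations Research*, *34*, 594–620.

Zwicker, W. S. (2018). Cycles and intractability in a large class of aggregation rules. *Journal of Artificial Intelligence Research*, *61*. arXiv:1608.03999.
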